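# Large Deviation Analysis for Quadratic Systems with Many Real Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operating points of a power network are real solutions of quadratic equations. A random system of $n$ such equations has about $2^{n/2}$ real solutions out of $2^n$ complex ones, and recent work trains reinforcement learning (RL) agents to beat this baseline. We determine how rare their targets are. For Kostlan–Shub–Smale quadrics and every fixed $0<\alpha<1/2$, the probability of at least $2^{(1/2+\alpha)n}$ real solutions is $\exp(-\Theta(n^3))$. The exponent has the order of the number of coefficients, whereas the known moment bounds give an exponent of order $n$. For ellipsoids $\|A_ix\|^2=1$ with Gaussian $m\times n$ matrices and $m/n$ a large constant, the answer is $\exp(-\Theta(n^{5/2}))$. For square matrices we prove the lower bound, and we give a fixed perturbation of entrywise size $O((\log n/n)^{1/4})$ after which almost all $2^n$ solutions are real. We deduce limits on local search and on smoothed rewards.

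## 1 Introduction

### 1.1 Power Flow Networks and Quadratic Systems

In rectangular coordinates the power flow equations are quadratic, and they can be rewritten as an intersection of ellipsoids [2]. Their real solutions are the equilibria used in stability analysis. Ergür, Lindberg and Miller [1] study the search for instances with many real solutions. They work with dense systems, take a Gaussian average as the baseline, and reward an agent by the expected root count of a noisy copy of its current system.

We consider two Gaussian models. In both, $N$ is the number of nondegenerate real solutions, so $N\le2^n$.

1. **Kostlan model.** Let $d=n+1$, and let $\mathcal S$ be the space of real symmetric $d\times d$ matrices with the trace inner product. The system $F=(Q_1,\dots,Q_n)$ consists of independent standard Gaussian elements of $\mathcal S$. We solve $x^TQ_1x=\dots=x^TQ_nx=0$ in $\mathbb{RP}^n$. Here $\mathbb EN=2^{n/2}$ [4, 5].
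2. **Ellipsoid model.** The matrices $A_1,\dots,A_n\in\mathbb R^{m\times n}$, $m\ge n$, have independent standard Gaussian entries. We solve $\|A_1x\|^2=\dots=\|A_nx\|^2=1$ in $\mathbb R^n$. The case $m=n$ is the model of [1], whose baseline is $2^{n/2}$ up to a polynomial factor.

### 1.2 Problem Statement and Related Challenges

The motivation for RL in [1] is the empirical observation that instances with many real roots occupy very little of the parameter space. We ask how little. For $0<\alpha<1/2$, what is the probability of
$$\mathcal B_\alpha=\{N\ge 2^{(1/2+\alpha)n}\}\,?$$
There are two obstacles.

1. The root count is discontinuous, and exponentially many roots can appear inside a tiny cluster. Gaussian concentration therefore does not apply to it.
2. A bound of the form $e^{-cn^3}$ calls for moments of order $n^2$. The Kac–Rice integral then runs over tuples of $n^2$ points, which can degenerate on many scales at once.

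### 1.3 Our Contributions

- In the Kostlan model we prove $\mathbb P(\mathcal B_\alpha)=\exp(-\Theta(n^3))$ for every $\alpha\in(0,1/2)$ (Theorems 2.3 and 4.2). This is our main result.
- We introduce a comparison that handles all degenerations at once. At every tuple, the Kac–Rice density is dominated, up to the expected factor, by that of a random system with a small Bézout number (Proposition 2.1).
- In the ellipsoid model we prove $\mathbb P(\mathcal B_\alpha)=\exp(-\Theta(n^2\sqrt m))$ for $\beta n\le m\le n^2$, where $\beta$ depends only on $\alpha$. The lower bound also holds for square matrices. One explicit move of vanishing entrywise size makes almost all solutions real (Theorem 4.3).
- We show that local search with Gaussian proposals needs $\Omega(n^3)$ proposals in the Kostlan model, even with exact root counts. We also locate the step size at which the smoothed reward first rises exponentially above the baseline (Corollary 5.1).

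### 1.4 Related Work

#### 1.4.1 Counting Real Roots in Many Variables

The mean in the Kostlan model is due to Kostlan [4] and Shub and Smale [5]. Wschebor [6] and Subag [7] bounded the variance as $n\to\infty$, and Subag proved that $N/\mathbb EN\to1$ in probability. These results give $\mathbb P(\mathcal B_\alpha)=O(4^{-\alpha n})$. We know of no earlier superexponential bound in this regime. Root distributions of small power networks were sampled in [3], and hill climbing for real roots goes back to Dietmaier [8].

#### 1.4.2 Rarefaction in Large Degree

Gayet and Welschinger [9] proved that real curves with many components are exponentially rare. Diatta and Lerario [10] and Ancona [11] extended this to hypersurfaces and complete intersections. These theorems fix the dimension and let the degree grow, so they do not cover quadrics.

#### 1.4.3 Techniques

High moments are a standard route to upper tails; see [12]. Our comparison model is a Gaussian sketch in the sense of numerical linear algebra [13]. Lemma 3.2 is a quantitative statement in the spirit of Green's restriction theorem [14]. Its proof uses fresh randomness in stages, an idea from Gross's golfing scheme [15].

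## 2 Upper Tail Analysis

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The orthogonal projection onto $L$ is $P_L$. For an operator $\Sigma$ on $\mathcal S$, $\Sigma_L$ is its compression to $L$, and powers of $\Sigma_L$ are extended by zero on $L^\perp$. Throughout, $n$ is sufficiently large.

We regard $F$ as the linear map $\mathcal S\to\mathbb R^n$ with rows $Q_i$. Let these rows be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma\succeq0$. The Kostlan model is $\Sigma=I$.

Take $\mathbf x=(x_1,\dots,x_k)\in(\mathbb{RP}^n)^k$, represented by unit vectors. Let $L_0$ be the span of the matrices $x_jx_j^T$. Let $D_j:\mathbb R^n\to\mathcal S$ be the derivative of $x\mapsto xx^T$ at $x_j$ in an orthonormal frame. Call $\mathbf x$ *regular* if $\dim L_0=k$ and every $P_{L_0^\perp}D_j$ is injective. In that case write $P_{L_0^\perp}D_j=B_jJ_j$, with $B_j:\mathbb R^n\to L_0^\perp$ an isometry. Define
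$$\Lambda(\Sigma)=\det(\Sigma_{L_0})^{-n/2}\;\mathbb E\Big[\prod_{j=1}^k|\det FB_j|\;\Big|\;F|_{L_0}=0\Big],$$
and set $\Lambda(\Sigma)=0$ if $\Sigma_{L_0}$ is singular.

The Kac–Rice formula [16] for this linear family is an instance of the coarea formula. It says that the expected number of regular tuples of nondegenerate zeros with $\Sigma_{L_0}$ invertible is
$$\int w(\mathbf x)\Lambda(\Sigma)\,d\mathbf x,\qquad w(\mathbf x)=(2\pi)^{-nk/2}\det\big(\langle x_i,x_j\rangle^2\big)^{-n/2}\prod_j|\det J_j|. \tag{1}$$
The weight $w$ carries all the singularities, and it does not depend on $\Sigma$. We will never need to estimate it.

We now define the comparison model. Fix $\delta\in(0,1/10)$ and put $r=\lfloor\delta d\rfloor$. Let $P$ be an orthogonal projection of $\mathbb R^d$ of corank $r$. Let $\Gamma_1,\Gamma_2$ be independent $r\times d$ matrices with independent $\mathcal N(0,1/r)$ entries. Define
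$$\langle Z,\Sigma_aZ\rangle=\|Z-PZP\|^2+\|\Gamma_aPZP\|^2,\qquad \Sigma_{P,\Gamma}=\tfrac12(\Sigma_1+\Sigma_2).$$
Let $\mathcal P$ be a $1/d$-net, in operator norm, of the projections of corank $r$. A volume bound allows $|\mathcal P|\le(3d)^{d^2}$.

**Proposition 2.1.** *For all $\varepsilon>0$ and $\delta\in(0,1/10)$ there is $\kappa\in(0,1/4)$ with the following property. Let $k=\lfloor\kappa n^2\rfloor$. For every $k$-dimensional $L_0\subset\mathcal S$ and all isometries $B_1,\dots,B_k:\mathbb R^n\to L_0^\perp$,*
$$\Lambda(I)\le\big(2^{n/2}e^{\varepsilon n}\big)^k\max_{P\in\mathcal P}\mathbb E_\Gamma\,\Lambda(\Sigma_{P,\Gamma}).$$

Section 3 contains the proof. The comparison is useful because the new model has few zeros.

**Lemma 2.2.** *If $\Sigma=\Sigma_{P,\Gamma}$, then $N\le 2^{3r}\binom n{3r}$ almost surely.*

*Proof.* If $u\in\operatorname{range}P\cap\ker\Gamma_1\cap\ker\Gamma_2$, then $\Sigma(uu^T)=0$. So all the quadrics vanish on a subspace of codimension $3r$. Choose coordinates $(v,u)$ in which this subspace is $v=0$. Its points are not isolated zeros. After a linear change of $v$, every nondegenerate zero has $v_1\ne0$. In the chart $v_1=1$ the equations have bidegree at most $(2,1)$ in $(v,u)$. The multihomogeneous Bézout bound is $2^{3r-1}\binom n{3r-1}$. ∎

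**Theorem 2.3.** *For every $\varepsilon>0$ there is $\kappa>0$ such that, in the Kostlan model with $k=\lfloor\kappa n^2\rfloor$,*
$$\mathbb E\big[N(N-1)\cdots(N-k+1)\big]\le\big(2^{n/2}e^{\varepsilon n}\big)^k.$$
*Consequently, for every $\alpha>0$ there is $c>0$ with $\mathbb P(\mathcal B_\alpha)\le e^{-cn^3}$.*

*Proof.* The general position theorem [17, Ch. III, §1] states that a general hyperplane section of an irreducible nondegenerate complex projective curve is in linearly general position. Apply it to the image of the complete intersection curve $Q_1=\dots=Q_{n-1}=0$ under $x\mapsto xx^T$. This image spans the annihilator of $Q_1,\dots,Q_{n-1}$. Hence, almost surely, any $k\le\dim\mathcal S-n$ distinct zeros have linearly independent matrices $x_jx_j^T$.

At a tuple of nondegenerate zeros, $FP_{L_0^\perp}D_j=FD_j$ is invertible, so the tuple is regular. The factorial moment therefore equals (1) with $\Sigma=I$.

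Apply Proposition 2.1 with $\varepsilon/3$, replace the maximum by a sum, and integrate against $w$. For each $P$ and $\Gamma$, the integral (1) is at most the $k$-th power of the bound in Lemma 2.2. The factorial moment is thus at most
$$\big(2^{n/2}e^{\varepsilon n/3}\big)^k\,|\mathcal P|\,\Big(2^{3r}\tbinom n{3r}\Big)^k.$$
For small $\delta$ the last factor is at most $e^{\varepsilon nk/3}$. Also $\log|\mathcal P|=o(nk)$. This proves the moment bound.

Take $\varepsilon=\frac\alpha2\log2$. On $\mathcal B_\alpha$, each of the $k$ factors is at least $2^{(1/2+\alpha)n-1}$. Markov's inequality gives $\mathbb P(\mathcal B_\alpha)\le(2^{1-\alpha n/2})^k$. ∎

## 3 Comparison Model Design

This section proves Proposition 2.1. The main point is that the sketch preserves the variance of a fixed matrix on average, and retains at least half the variance in almost all directions of an $n$-dimensional space. Losing one half in each Jacobian costs $2^{n/2}$.

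### 3.1 Three Tools

For an integer $1\le s\le n$ put $p=n+s+1$. For $p\times n$ matrices define
$$f(Y)=\tfrac12\log\det Y^TY,\qquad\psi(M,V)=\mathbb Ef(M+GV^{1/2}),$$
where $G$ is a standard Gaussian $p\times n$ matrix and $V\succ0$. An $n\times n$ matrix $M$ is padded with zero rows.

**Lemma 3.1.**

*(a) We have $f(M)\le\psi(M,V)$. If $V\preceq V'$, then $0\le\psi(M,V')-\psi(M,V)\le\frac12\log(\det V'/\det V)$.*

*(b) The function $\psi(\cdot,tI)$ is $\sqrt{n/(st)}$-Lipschitz.*

*(c) If $M$ and the standard Gaussian matrix $G_0$ are $n\times n$, then*
$$\mathbb E\log|\det(M+G_0V^{1/2})|\ge\psi(M,V)-C_0s\log(2n/s),$$
*where $C_0$ is absolute.*

**Lemma 3.2.** *There are $c_0,K>0$, depending only on $\delta$, with the following property. Let $\Gamma$ be distributed as $\Gamma_1$, and let $L\subset\mathcal S$ have dimension at most $c_0d^2$. Let $H_L$ be the operator on $L$ with quadratic form $\|\Gamma Z\|^2$. Then there is an event $\Omega_L$ of probability at least $1-d^{-3}$ on which $\|\Gamma\|_{op}\le K$ and $H_L$ is invertible, and*
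$$\mathbb E[\mathbf 1_{\Omega_L}H_L^{-1}]\preceq KI.$$

These two lemmas are proved in Appendices A and B. For $\Xi=\Gamma^T\Gamma-I$ and any fixed matrix $M$, we will often use
$$\mathbb E\langle M,\Xi\rangle^2\le(2/r)\|M\|^2. \tag{2}$$

**Lemma 3.3.** *Let $B:\mathbb R^n\to\mathcal S$ be a contraction and let $\Sigma=\Sigma_{P,\Gamma}$. There is a random symmetric matrix $R$ with $2B^*\Sigma B\succeq B^*B-R$ and $\mathbb E\|R\|_1\le C_\delta n^{5/6}$.*

*Proof.* It suffices to treat $\Sigma_1$. Put $Z_l=P(Be_l)P$ and $H=\sum_lZ_l^2$, so that $\operatorname{tr}H\le n$. Let $\Pi$ project onto the top $q=\lceil n^{1/3}\rceil$ eigenvectors of $H$, and let $\Pi'=I-\Pi$. For $Z=\sum a_lZ_l$,
$$\|\Gamma_1Z\|^2\ge\|\Gamma_1Z\Pi'\|^2=\|Z\Pi'\|^2+a^TXa,\qquad X_{ll'}=\operatorname{tr}(\Xi_1Z_l\Pi'Z_{l'}).$$
By (2), $\mathbb E\|X\|^2\le\frac2r\operatorname{tr}(\Pi'H\Pi'H)\le 2n^2/(rq)$. Hence $\mathbb E\|X\|_1\le C_\delta n^{5/6}$.

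Since $Z$ is symmetric, $2\|Z\Pi'\|^2\ge\|Z\|^2-\|\Pi Z\Pi\|^2$. Therefore
$$2\langle Ba,\Sigma_1Ba\rangle\ge\|Ba\|^2-\|\Pi Z\Pi\|^2+2a^TXa.$$
The form $a\mapsto\|\Pi Z\Pi\|^2$ has rank at most $q^2$ and norm at most one, so its trace is at most $q^2$. ∎

### 3.2 Choice of the Sketch

Fix $\eta\in(0,1/2)$ with $2\eta+2C_0\eta\log(2/\eta)<\varepsilon/2$. Put
$$s=\lceil\eta n\rceil,\qquad\ell=k/\eta^3,\qquad\theta=\ell/n^2.$$
In the rest of this section, constants $C$ depend on $\eta$ and $\delta$ but not on $\kappa$. We choose $\kappa$ last, so $\theta$ is as small as we wish. In particular we assume $2\ell\le c_0d^2$ and $\theta\le1$.

The operator $T=\frac1k\sum_jB_jB_j^*$ has trace $n$. Let $E\subset L_0^\perp$ be the span of its eigenvectors with eigenvalue above $n/\ell$. Then $\dim E\le\ell$. Put
$$L=L_0\oplus E,\qquad B_j'=P_{L^\perp}B_j,\qquad T'=\frac1k\sum_jB_j'B_j'^*\preceq\frac n\ell I.$$

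For a positive operator $S=\sum_lZ_l\otimes Z_l$ on $\mathcal S$, define $h(S)=\sum_lZ_l^2$. This $d\times d$ matrix has the same trace as $S$. So $H=h(P_L)/(2\ell)+h(T')/n$ has trace at most $2$. Remove its top $r$ eigenvectors and approximate the resulting projection from the net. This gives $P\in\mathcal P$ with $\|PHP\|_{op}\le C/n$. Fix this $P$ and write $\Sigma=\Sigma_{P,\Gamma}$.

For $Z,\zeta\in\mathcal S$ we have $\langle Z,(\Sigma_a-I)\zeta\rangle=\operatorname{tr}(PZP\,\Xi_a\,P\zeta P)$. Moreover $\sum_l(PZ_lP)^2\preceq Ph(S)P$. So (2) gives
$$\mathbb E\|S^{1/2}(\Sigma_a-I)\zeta\|^2\le\tfrac2r\|Ph(S)P\|_{op}\|\zeta\|^2.$$
In particular,
$$\mathbb E\|P_L(\Sigma_a-I)\zeta\|^2\le C\theta\|\zeta\|^2,\qquad\mathbb E\|T'^{1/2}(\Sigma_a-I)\zeta\|^2\le\frac Cn\|\zeta\|^2. \tag{3}$$

Let $\Omega$ be the intersection of the events of Lemma 3.2, for both $\Gamma_1$ and $\Gamma_2$, over the subspace $L$ and the subspaces $L^{(j)}=L_0\oplus\operatorname{range}B_j$. Then $\mathbb P(\Omega)\to1$. On $\Omega$ we have $\|\Sigma\|_{op}\le C$. We also have $\|\Gamma_aZ\|^2\le C\langle Z,\Sigma Z\rangle$, because
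$$\|\Gamma_aZ\|\le\|\Gamma_aPZP\|+K\|Z-PZP\|.$$
Write $\mathbb E_\Omega$ for $\mathbb E[\mathbf 1_\Omega\,\cdot\,]$. Lemma 3.2 now gives, for fixed $\zeta$,
$$\mathbb E_\Omega\|\Sigma_{L'}^{-1/2}\zeta\|^2\le C\|\zeta\|^2\qquad\text{for }L'=L\text{ and }L'=L^{(j)}, \tag{4}$$
$$\mathbb E_\Omega\|\Sigma_L^{-1/2}(\Sigma-I)\zeta\|^2\le C\theta\|\zeta\|^2. \tag{5}$$
To obtain (5), split $\Sigma-I$ into its two halves. For the vector $P_L(\Sigma_1-I)\zeta$, bound $\Sigma_L^{-1}$ by a multiple of the operator $H_L^{-1}$ built from the independent matrix $\Gamma_2$, and then use (3). Treat the other half symmetrically.

### 3.3 Upper Bound for the Kostlan Model

Let $\gamma$ be the standard Gaussian measure on $E^n$, and define
$$\Psi(y)=\sum_j\psi(yB_j,I),\qquad\mathcal Z=\int e^\Psi d\gamma.$$
When $\Sigma=I$ and $F|_{L_0}=0$, we can write $F=y+F'$, where $y\sim\gamma$ and $F'$ is an independent standard Gaussian system on $L^\perp$. Append $s+1$ further independent rows to $F'$. Adding rows increases $f$, so Lemma 3.1(a) gives
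$$\sum_j\log|\det FB_j|\le g(F'):=\sum_j\psi(yB_j+F'B_j',\eta I).$$

By Lemma 3.1(b) and Cauchy–Schwarz, the squared Lipschitz constant of $g$ is at most $\eta^{-2}k^2\|T'\|_{op}\le\eta nk$. By Lemma 3.1(a), the mean of $g$ is
$$\sum_j\psi(yB_j,B_j'^*B_j'+\eta I)\le\Psi(y)+\eta nk/2.$$
A $b$-Lipschitz function of a standard Gaussian vector satisfies $\mathbb Ee^g\le e^{\mathbb Eg+b^2/2}$. Hence
$$\Lambda(I)\le e^{\eta nk}\mathcal Z. \tag{6}$$

Let $\mu=e^\Psi\gamma/\mathcal Z$. For $t\ge1$ we have
$$\psi(tM,I)=n\log t+\psi(M,t^{-2}I)\le n\log t+\psi(M,I).$$
Thus $\langle y,\nabla\Psi(y)\rangle\le nk$. Gaussian integration by parts gives
$$\mathbb E_\mu\|y\|^2\le n\dim E+nk\le2n\ell. \tag{7}$$

### 3.4 Lower Bound for the Comparison Model

Fix $\Gamma$ in $\Omega$. Condition on the event that the projections of the rows of $F$ to $L$ form a given $z\in E^n$. Then $FB_j$ has mean $zM_j$ and independent rows of covariance $V_j^0$, where
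$$M_j=P_EB_j+P_E\Sigma_L^{-1}\Sigma B_j',\qquad V_j^0=B_j'^*(\Sigma-\Sigma\Sigma_L^{-1}\Sigma)B_j'.$$
Integrating over $z$ gives
$$\Lambda(\Sigma)=\int\varphi(z)\,\mathbb E\Big[\prod_j|\det FB_j|\,\Big|\,z\Big]d\gamma(z),$$
where
$$\varphi(z)=\det(\Sigma_L)^{-n/2}\exp\Big(-\tfrac12\sum_i\langle z_i,(\Sigma_L^{-1}-I)z_i\rangle\Big).$$

Write $z=(y+y')/\sqrt2$, with $y,y'\sim\gamma$ independent. Given $y$, the matrix $\sqrt2\,FB_j$ has mean $yM_j$ and independent Gaussian rows of covariance
$$V_j=M_j^*M_j+2V_j^0.$$
We show in Section 3.5 that $V_j\succ0$.

Let $\log_-t=\max(0,-\log t)$. Compare both $V_j$ and $I$ with the matrix obtained by raising the eigenvalues of $V_j$ to at least one. Lemma 3.1(a) and (b) then give
$$\psi(yM_j,V_j)\ge\psi(yB_j,I)-\eta^{-1/2}\|y(M_j-B_j)\|-\tfrac12\operatorname{tr}\log_-V_j.$$
Now change the law of $y$ to $\mu$, which introduces the factor $\mathcal Ze^{-\Psi(y)}$. Apply Jensen's inequality and Lemma 3.1(c). The terms $\Psi(y)$ cancel, and we obtain
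$$\log\Lambda(\Sigma)\ge\log\mathcal Z-\tfrac{nk}2\log2-2C_0\eta\log(2/\eta)\,nk-\mathcal R_1-\mathcal R_2-\mathcal R_3, \tag{8}$$
where
$$\mathcal R_1=\big(-\mathbb E_{y\sim\mu,\,y'}\log\varphi(z)\big)_+,\qquad\mathcal R_2=\eta^{-1/2}\sum_j\mathbb E_\mu\|y(M_j-B_j)\|,\qquad\mathcal R_3=\sum_j\operatorname{tr}\log_-V_j.$$

### 3.5 The Error Terms

The measure $\mu$ does not depend on $\Gamma$, so (3)–(5) apply to the rows of $y$ and $z$. Put $X=\Sigma_L-I$ on $L$.

**The density.** We have $\log\det\Sigma_L\le\operatorname{tr}X$ and $\Sigma_L^{-1}-I=-X+X\Sigma_L^{-1}X$. By (3), $\mathbb E|\operatorname{tr}X|\le C\sqrt\theta\,\ell$ and $\mathbb E|\langle z_i,Xz_i\rangle|\le C\sqrt\theta\|z_i\|^2$. Together with (5) and (7), this gives
$$\mathbb E_\Omega\mathcal R_1\le C\sqrt\theta\,n\ell\le C\sqrt\theta\,nk.$$

**The means.** Since the rows of $y$ lie in $E$,
$$\frac1k\sum_j\|y(M_j-B_j)\|^2=\sum_i\|T'^{1/2}\Sigma\Sigma_L^{-1}y_i\|^2.$$
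Use $\Sigma_L^{-1}y_i=y_i-\Sigma_L^{-1}Xy_i$ and $T'y_i=0$. The $i$-th term is at most
$$2\|T'^{1/2}(\Sigma-I)y_i\|^2+2\frac n\ell\|\Sigma\|_{op}\|\Sigma_L^{-1/2}Xy_i\|^2.$$
By (3) and (5), its expectation on $\Omega$ is at most $C\|y_i\|^2/n$. By (7), the sum over $i$ has expectation at most $C\ell=C\theta n^2$. Hence $\mathbb E_\Omega\mathcal R_2\le C\sqrt\theta\,nk$.

**The covariances.** Put
$$Y=\Sigma_L^{-1/2}\Sigma B_j'=\Sigma_L^{-1/2}(\Sigma-I)B_j',\qquad U=\Sigma_L^{-1/2}P_EB_j.$$
By (4) and (5), $\mathbb E_\Omega\|Y\|^2\le C\theta n$ and $\mathbb E_\Omega\|U\|^2\le Cn$. From the definitions,
$$V_j\succeq B_j^*P_EB_j+U^*Y+Y^*U+2B_j'^*\Sigma B_j'-2Y^*Y.$$
Apply Lemma 3.3 to $B_j'$ and use $B_j^*P_EB_j+B_j'^*B_j'=I$. This yields
$$\mathbb E_\Omega\operatorname{tr}(I-V_j)_+\le C\big(\sqrt\theta\,n+n^{5/6}\big).$$

It remains to exclude very small eigenvalues. Let $W_j$ be the covariance of a row of $FB_j$ conditioned only on $F|_{L_0}=0$. The law of total covariance gives
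$$W_j\preceq V_j^0+\|\Sigma\|_{op}M_j^*M_j\preceq CV_j.$$
The block inverse formula gives $W_j^{-1}=B_j^*\Sigma_{L^{(j)}}^{-1}B_j$. So $V_j\succ0$, and (4) gives $\mathbb E_\Omega\operatorname{tr}V_j^{-1}\le Cn$.

For $0<t\le1$ we have $\log(1/t)\le\sqrt{(1-t)/t}$. Therefore
$$\operatorname{tr}\log_-V_j\le\big(\operatorname{tr}(I-V_j)_+\cdot\operatorname{tr}V_j^{-1}\big)^{1/2}.$$
By Cauchy–Schwarz, $\mathbb E_\Omega\mathcal R_3\le(C\theta^{1/4}+o(1))nk$.

Choose $\kappa$ so small that, by Markov's inequality, $\Omega$ holds and $\mathcal R_1+\mathcal R_2+\mathcal R_3\le\eta nk$ with probability at least $1/2$. Then (6), (8) and the choice of $\eta$ prove Proposition 2.1. ∎

## 4 Systems with Many Real Solutions

For the lower bounds we shift the mean of the coefficients. The next lemma replaces a random system by a deterministic map.

**Lemma 4.1.** *Let $Q_1,\dots,Q_n$ be independent integrable random symmetric matrices with densities. Let $f_i(x)=x^TQ_ix$ on $\mathbb{RP}^n$, using unit representatives, or let $f_i(x)=x^TQ_ix-1$ on $\mathbb R^n\setminus\{0\}$. Suppose that $(x,t)\mapsto\mathbb P(f_i(x)\le t)$ is $C^1$, and put $\Phi_i(x)=\mathbb P(f_i(x)\le0)$. Then*
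$$\mathbb EN\ge\int_{[0,1]^n}\#\Phi^{-1}(u)\,du.$$

*Proof.* Let $\phi_h$ be a smooth probability density supported in $[-h,h]$, and let $\chi_h(t)=\int_t^\infty\phi_h$. The area formula gives
$$\int N(f-y)\prod_i\phi_h(y_i)\,dy=\int\big|\det\big(\nabla\chi_h(f_i(x))\big)_i\big|\,dx.$$
Take expectations. The rows are independent, so the expected absolute determinant is at least the absolute determinant of the expected rows. Those rows tend to $\nabla\Phi_i(x)$ as $h\to0$.

The left side tends to $\mathbb EN$, since $N\le2^n$ and $N(f-y)$ is almost surely constant near $y=0$. Fatou's lemma gives $\mathbb EN\ge\int|\det D\Phi|$. Apply the area formula to $\Phi$. ∎

For a standard Gaussian vector $G$ and a fixed shift $\Delta$, Cauchy–Schwarz gives
$$\mathbb P(G+\Delta\in\mathcal B)^2\le e^{\|\Delta\|^2}\,\mathbb P(G\in\mathcal B). \tag{9}$$
If a shifted model has $\mathbb EN\ge2\cdot2^{(1/2+\alpha)n}$, then it lies in $\mathcal B_\alpha$ with probability at least $2^{-n}$. In the unshifted model we then have
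$$\mathbb P(\mathcal B_\alpha)\ge4^{-n}e^{-\|\Delta\|^2}. \tag{10}$$

**Theorem 4.2.** *For every $\alpha\in(0,1/2)$ there are $c,C>0$ such that, in the Kostlan model,*
$$e^{-Cn^3}\le\mathbb P(\mathcal B_\alpha)\le e^{-cn^3}.$$

*Proof.* The upper bound is Theorem 2.3. For the lower bound, use coordinates $x_0,\dots,x_n$ and shift $Q_i$ by $\Delta_i=K(d\,e_ie_i^T-I)$, for a constant $K$. Then $\|\Delta\|^2\le K^2nd^2$.

The equation $\Phi(x)=u$ becomes $x_i^2=(1+g_i/K)/d$ for $1\le i\le n$, where the $g_i$ are independent standard Gaussians when $u$ is uniform. If all $|g_i|<K$ and $\sum g_i\le0$, it has $2^n$ solutions in $\mathbb{RP}^n$. By symmetry and Lemma 4.1,
$$\mathbb EN\ge2^{n-1}\,\mathbb P(|g_1|<K)^n.$$
Choose $K$ large in terms of $\alpha$ and apply (10). ∎

In the ellipsoid model a rank-one shift is squared when the equation is formed, which makes many real roots cheaper to obtain.

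**Theorem 4.3.** *Consider the ellipsoid model with $n\le m\le n^2$, and fix $\alpha\in(0,1/2)$.*

*(a) There are explicit rank-one matrices $\Delta_i$, with entries of size at most $9(\log n/m)^{1/4}$, such that with probability at least $1-2/n$ the system $\|(A_i+\Delta_i)x\|^2=1$ has at least $(1-1/n)2^n$ real solutions.*

*(b) There is $C=C(\alpha)$ with $\mathbb P(\mathcal B_\alpha)\ge\exp(-Cn^2\sqrt m)$.*

*(c) There are $\beta,c>0$, depending only on $\alpha$, such that $\mathbb P(\mathcal B_\alpha)\le\exp(-cn^2\sqrt m)$ whenever $m\ge\beta n$.*

*Proof of (a) and (b).* Let $h_1,\dots,h_n$ be the discrete cosine basis of $\mathbb R^n$, which is orthonormal with entries of size at most $\sqrt{2/n}$. Let $a=m^{-1/2}(1,\dots,1)\in\mathbb R^m$. For $e^{-m}\le\omega<1/2$, put
$$\lambda_*=20\sqrt{m\log(1/\omega)},\qquad\Delta_i=\sqrt{n\lambda_*}\;ah_i^T.$$
Then $\|(A_i+\Delta_i)x\|^2/\|x\|^2$ has the noncentral distribution $\chi^2_m(\lambda_i)$, where
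$$\lambda_i=n\lambda_*\langle h_i,x\rangle^2/\|x\|^2.$$

Let $q(\lambda,u)$ be the $u$-quantile of $\chi_m^2(\lambda)$. It is continuous, strictly increasing and unbounded in $\lambda$. Birgé's bounds [18, Lemma 8.1] say that $\chi_m^2(\lambda)-m-\lambda$ is above $2\sqrt{(m+2\lambda)t}+2t$, or below $-2\sqrt{(m+2\lambda)t}$, each with probability at most $e^{-t}$. They give $q(\lambda_*,\omega)>q(0,1-\omega)$.

Fix $u\in[\omega,1-\omega]^n$ and let $z_0=\max_iq(0,u_i)$. For $z\ge z_0$ define $\lambda_i(z)$ by $q(\lambda_i(z),u_i)=z$. Then $\lambda_i(z_0)<\lambda_*$ for all $i$. By continuity there is $z>z_0$ with $\sum_i\lambda_i(z)=n\lambda_*$, and all these $\lambda_i(z)$ are positive.

Set $\|x\|^2=1/z$ and choose the signs of the $\langle h_i,x\rangle$ freely. This produces $2^n$ solutions of $\Phi(x)=u$. Lemma 4.1 gives
$$\mathbb EN\ge2^n(1-2\omega)^n.$$
For (a), take $\omega=n^{-3}$ and apply Markov's inequality to $2^n-N$. For (b), take $\omega$ to be a small constant and use (10), with $\|\Delta\|^2=n^2\lambda_*$.

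*Proof of (c).* Put $m'=m-n-1$, $D=n(n+1)/2$ and $Q_i=(A_i^TA_i-m'I)/\sqrt{2m'}$. Almost surely, $N$ is twice the number of nondegenerate zeros in $\mathbb{RP}^{n-1}$ of the differences $Q_i-Q_n$.

Suppose instead that $Q_i=s_iG_i$, with independent standard Gaussian $G_i$ and any fixed $s_i>0$. The differences then span $\{\sum c_iG_i:\sum c_i/s_i=0\}$. An orthonormal basis of the admissible vectors $c$ turns this into a Kostlan system of $n-1$ equations. By Theorem 2.3, $\mathcal B_\alpha$ has probability at most $e^{-c_1n^3}$ under every mixture of these laws, where $c_1=c_1(\alpha)$.

Fix $\tau=\min(c_1/6,1/10)$ and take $\beta$ large in terms of $\tau$. Let $\xi_a$ be the eigenvalues of $\sqrt{2/m'}\,Q$. The Wishart formula gives the density of one $Q=Q_i$ as
$$p(Q)=p(0)e^{-J(Q)},\qquad J(Q)=\frac{m'}2\sum_a\big(\xi_a-\log(1+\xi_a)\big).$$
If $\|Q\|_{op}\le2\sqrt n$, then all $|\xi_a|\le\tau$, and $J\le(1+\tau)\|Q\|^2/2$. This set has probability at least $1/2$ under the corresponding Gaussian law. Integrating over it gives $p(0)\le2((1+\tau)/2\pi)^{D/2}$.

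Let $S$ be the sum of the eigenvalues of $Q$ for which $\xi_a>\tau$. For $-1<\xi\le\tau$ we have $\xi-\log(1+\xi)\ge(1-\tau)\xi^2/2$. Hence
$$\|Q\|^2\le 2J/(1-\tau)+S^2.$$
Let $\tilde p$ be the mixture, with weights $2^{-j-1}$ for $j\ge0$, of the centered Gaussians with standard deviations $s_j=(1+j/n)/\sqrt{1-\tau}$. For $j=\lceil S\rceil$ we have $\|Q\|^2/(2s_j^2)\le J+nj/2$. Keeping only this component gives
$$\log\big(p(Q)/\tilde p(Q)\big)\le\tau n^2+2nS. \tag{11}$$

To bound $S$, put $\rho=\sqrt m+2\sqrt n$, so that $\rho^2\le(1+\tau/2)m'$. The set $\mathcal K=\{A:\|A\|_{op}\le\rho\}$ has Gaussian measure at least $1/2$. In terms of the singular values $\sigma_a$ of $A$,
$$\operatorname{dist}(A,\mathcal K)^2=\sum_a(\sigma_a-\rho)_+^2.$$
If $\sigma_a^2>(1+\tau)m'$, then $\sigma_a-\rho\ge c_\tau\sigma_a$. Thus $\sqrt m\,S\le C_\tau\operatorname{dist}(A,\mathcal K)^2$.

Maurey's inequality [19] states that $\mathbb E\exp(\operatorname{dist}(A,\mathcal K)^2/4)\le1/\mathbb P(\mathcal K)$. By independence,
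$$\mathbb P\Big(\sum_iS_i>\tau n^2\Big)\le2^n\exp\big(-\tau n^2\sqrt m/(4C_\tau)\big).$$
Outside this event, (11) bounds the joint density ratio by $e^{3\tau n^3}$. The remaining part of $\mathcal B_\alpha$ therefore has probability at most $e^{-c_1n^3/2}$. Since $n^3\ge n^2\sqrt m$, this proves (c). ∎

## 5 Consequences for Reinforcement Learning

Let $F$ denote the coefficient vector in either model. Put $v=n^3$ in the Kostlan model, and $v=n^2\sqrt m$ in the ellipsoid model with $\beta n\le m\le n^2$. Following the idea of [1], define the smoothed reward
$$R_\sigma(F)=\mathbb E_GN(F+\sigma G),$$
where $G$ is standard Gaussian.

**Corollary 5.1.** *Fix $\alpha\in(0,1/2)$. There is $c>0$ such that the following hold for a Gaussian initial system $F$.*

*(a) Suppose that at step $t$ an agent keeps its current system or adds one of $b$ fresh Gaussian proposals $\sigma_tG_{t,1},\dots,\sigma_tG_{t,b}$, with the step sizes fixed in advance. Whatever rule it uses, it visits $\mathcal B_\alpha$ within $t$ steps with probability at most $(b+1)^te^{-cv}$.*

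*(b) For each $\sigma>0$, with probability at least $1-e^{-cv}$,*
$$\sup_{\|\Delta\|\le c\sigma\sqrt v}R_\sigma(F+\Delta)\le2^{(1/2+\alpha)n}+1.$$

*Proof.* We know that $\mathbb P(\mathcal B_\alpha)\le e^{-c_2v}$ for some $c_2>0$, and $\mathcal B_\alpha$ is invariant under scaling.

For (a), every visited system is among the $(b+1)^t$ possible endpoints. Each endpoint is a scalar multiple of a standard Gaussian system, so a union bound applies.

For (b), the function $\pi(F)=\mathbb P_G(F+\sigma G\in\mathcal B_\alpha)$ has mean $\mathbb P(\mathcal B_\alpha)$. So $\pi(F)\le e^{-c_2v/2}$ except with probability $e^{-c_2v/2}$. By (9), simultaneously for all $\Delta$,
$$\mathbb P_G(F+\Delta+\sigma G\in\mathcal B_\alpha)^2\le\pi(F)\,e^{\|\Delta\|^2/\sigma^2}.$$
For small $c$ the right side is below $4^{-n}$. Now use $N\le2^n$. ∎

Fix the noise level $\sigma$. In the Kostlan model, part (b) says that an exponential gain in reward requires a root-mean-square change of constant size per coefficient. In the ellipsoid model with $m\ge\beta n$, it requires a change of order $m^{-1/4}$. The latter is sharp up to the factor $(\log n)^{1/4}$. Indeed, the move of Theorem 4.3(a), multiplied by $\sqrt{1+\sigma^2}$, raises the reward to $(1-o(1))2^n$ with high probability.

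## 6 Discussion

In the Kostlan model, beating the square-root law by any exponential factor costs a constant amount of information per coefficient. In the ellipsoid parametrization with $m$ proportional to $n$, it is cheaper by a factor of order $\sqrt n$, and a fixed rank-one move gets almost all the way to the Bézout bound. That move is a natural asymptotic benchmark for trained agents.

Three questions are not settled here.

- For square matrices, the model of [1], we prove parts (a) and (b) of Theorem 4.3 but not the matching upper bound. We expect the exponent $n^{5/2}$ there too.
- Corollary 5.1(b) concerns the smoothed reward. It does not exclude very thin regions with many roots near a random system.
- Like the baseline and experiments of [1], our results concern dense systems. Imposing the sparsity and shared susceptances of a given network will require further ideas.

## Appendix A Proof of Lemma 3.1

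Let $Y$ be a $q\times n$ matrix, $q\ge n$, whose entries are independent Gaussians of variance one with arbitrary means. For a unit vector $w$,
$$w^T(Y^TY)^{-1}w=\operatorname{dist}\big(Yw,Y(w^\perp)\big)^{-2}.$$
Given $Y|_{w^\perp}$, the squared distance is noncentral $\chi^2_{q-n+1}$. Therefore
$$w^T(Y^TY)^{-1}w\ \text{ is stochastically at most }\ 1/\chi^2_{q-n+1}. \tag{12}$$
Taking $q=p$ and changing variables shows that $Y=M+GV^{1/2}$ satisfies $\mathbb E(Y^TY)^{-1}\preceq V^{-1}/s$.

(a) Let $f_t(Y)=\frac12\log\det(Y^TY+tI)$ and $R=(Y^TY+tI)^{-1}$. For $D\succeq0$, the expected second derivative of $f_t$ in the random direction $GD^{1/2}$ is
$$\big(p-\operatorname{tr}YRY^T\big)\operatorname{tr}(DR)-\operatorname{tr}(DRY^TYR).$$
This lies between $s\operatorname{tr}(DR)$ and $p\operatorname{tr}(DR)$. Its nonnegativity gives $f_t(M)\le\mathbb Ef_t(M+GV^{1/2})$, and letting $t\to0$ gives the first claim.

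As $t\to0$, the displayed expression tends to $s\operatorname{tr}(D(Y^TY)^{-1})$. The heat equation and dominated convergence give
$$0\le\frac{d}{d\tau}\psi(M,V+\tau D)=\frac s2\,\mathbb E\operatorname{tr}\big(D(Y^TY)^{-1}\big)\le\frac12\operatorname{tr}\big(D(V+\tau D)^{-1}\big).$$
Integrate over $[0,1]$ with $D=V'-V$.

(b) The gradient is $\mathbb E[Y(Y^TY)^{-1}]$. Its squared norm is at most $\mathbb E\operatorname{tr}(Y^TY)^{-1}\le n/(st)$.

(c) A change of variables reduces to $V=I$. Appending a standard Gaussian row $g$ to a matrix $Y$ with $n+j-1$ rows increases $f$ by $\frac12\log(1+g^T(Y^TY)^{-1}g)$. By (12), the expected increase is at most
$$\tfrac12\,\mathbb E\log(1+\chi_n^2/\chi_j^2)\le\tfrac12\log\frac{n+j}j+1,$$
where the two variables are independent and we used $\mathbb E\log\chi_j^2\ge\log j-2$. Sum over $1\le j\le s+1$. ∎

## Appendix B Proof of Lemma 3.2

Rescale $\Gamma$ to have entries of variance $1/d$. Then $\|\Gamma\|_{op}\le3$ with probability at least $1-e^{-d/2}$. Let $\operatorname{sym}$ denote the symmetric part of a matrix. For $\zeta\in L$,
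$$\langle\zeta,H_L^{-1}\zeta\rangle=\min\{\|M\|^2:P_L\operatorname{sym}(\Gamma^TM)=\zeta\},$$
and $H_L$ is invertible exactly when this equation is solvable for every $\zeta$. We solve it in stages. In this appendix, $C$ is an absolute constant.

**The stages.** Put $J=\lceil3\log\log d\rceil+4$. Stage $i\le J$ uses two fresh blocks $G,G'$ of rows of $\Gamma$, each with $r_i=\lfloor\delta2^{-i-1}d\rfloor$ rows. Put
$$b_i=d/r_i\le2^{i+2}/\delta,\qquad u_i=\max\big(c_0^{(3/2)^{i-1}},\,d^{-7/4}\big).$$
For $c_0$ small and $d$ large, $(2^i/\delta)^3\sqrt{u_i}$ is below any prescribed constant for all $i\le J$. Also $u_i=d^{-7/4}$ for $i\ge J-3$.

Start from $L_1=L$. Given $L_i$, put $\Xi=I-b_iG^TG$ and $\Xi'=I-b_iG'^TG'$. Define the operator $\mathcal E\zeta=P_{L_i}\operatorname{sym}(\Xi\zeta\Xi')$ on $L_i$. The identity
$$\zeta-\operatorname{sym}(\Xi\zeta\Xi')=\operatorname{sym}\big(G^T\,b_iG\zeta+G'^T\,b_iG'\zeta\Xi\big)$$
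shows that, when $\|\Gamma\|_{op}\le3$, the target $(I-\mathcal E)\zeta$ is reached on $L_i$ by a matrix $M$ supported on these two blocks, with $\|M\|\le30b_i^2\|\zeta\|$.

Applying (2) twice gives $\mathbb E\operatorname{tr}(Z\Xi\zeta\Xi')^2\le4r_i^{-2}\|Z\|^2\|\zeta\|^2$. Conditionally on the earlier stages, it follows that
$$\mathbb E\|\mathcal E\zeta\|^2\le4b_i^2\,\frac{\dim L_i}{d^2}\,\|\zeta\|^2. \tag{13}$$

Let $U\subset L_i$ be spanned by the right singular vectors of $\mathcal E$ with singular value at most $1/2$. Define $L_{i+1}$ as the orthogonal complement of $(I-\mathcal E)U$ in $L_i$. Every target in $(I-\mathcal E)U$ is reached at a cost of at most $60b_i^2$ times its norm. Moreover,
$$\dim L_{i+1}\le4\|\mathcal E\|^2,\qquad\|P_{L_{i+1}}\zeta\|\le\|\zeta-P_U\zeta\|+\|\mathcal EP_U\zeta\|\le3\|\mathcal E\zeta\|. \tag{14}$$

**The dimensions.** Suppose $\dim L_i\le u_id^2$. By (13), the Frobenius norm $\|\mathcal E\|$ has root mean square at most $2b_iu_id$.

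The map $\zeta\mapsto X\zeta X'$ on all $d\times d$ matrices has Frobenius norm $\|X\|\|X'\|$. So on the set $\|G\|_{op},\|G'\|_{op}\le3$, the function $\|\mathcal E\|$ is $Cb_i^2$-Lipschitz in the underlying standard Gaussian variables. Apply Gaussian concentration about the median to a Lipschitz extension. With probability at least $1-d^{-6}$,
$$\|\mathcal E\|\le4b_iu_id+Cb_i^2\log d.$$
By (14) and the choice of $u_i$, we then have $\dim L_{i+1}\le u_{i+1}d^2$.

In each of the last four stages, if $\dim L_i\le d^{1/4}$, then (13) and (14) give a conditional expectation $\mathbb E\dim L_{i+1}\le1/d$. Let $\Omega_L$ be the event that $\|\Gamma\|_{op}\le3$, that $\dim L_i\le u_id^2$ for all $i\le J$, and that $L_{J+1}=0$. Its complement has probability at most
$$e^{-d/2}+Jd^{-6}+d^{-4}\le d^{-3}.$$

**The cost.** Work on $\Omega_L$. For $\zeta\in L_i$, let $m_i(\zeta)$ be the least norm of a matrix $M$ supported on stages $i,\dots,J$ with $P_{L_i}\operatorname{sym}(\Gamma^TM)=\zeta$.

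First reach $P_{L_{i+1}}\zeta$ on $L_{i+1}$ using the later stages. The residual lies in $(I-\mathcal E)U$ and has norm at most $\|\zeta\|+3m_{i+1}(P_{L_{i+1}}\zeta)$. Stage $i$ removes it. Thus every target is reached, and
$$m_i(\zeta)\le200b_i^2\big(\|\zeta\|+m_{i+1}(P_{L_{i+1}}\zeta)\big).$$

Fix $\zeta\in L$. Conditioning successively in (13) and (14) gives
$$\big(\mathbb E\mathbf 1_{\Omega_L}\|P_{L_i}\zeta\|^2\big)^{1/2}\le\|\zeta\|\prod_{j<i}6b_j\sqrt{u_j}.$$
Iterate the cost inequality and apply Minkowski's inequality:
$$\big(\mathbb E\mathbf 1_{\Omega_L}m_1(\zeta)^2\big)^{1/2}\le200b_1^2\|\zeta\|\sum_{i=1}^J\prod_{j<i}1200\,b_{j+1}^2b_j\sqrt{u_j}.$$
Each factor in the product is at most $1/2$, so the right side is at most $400b_1^2\|\zeta\|$. Since $b_1\le8/\delta$, the lemma follows. ∎
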